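# The Parallel Complexity of Near-Optimal Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karmarkar and Karp pack $n$ items into $\mathrm{OPT}+O(\log^2\mathrm{OPT})$ bins in polynomial time by solving a positive linear program and rounding its solution. We prove that no method can come close to this guarantee in NC, unless P = NC. For every $\delta\in(0,1)$, it is P-complete to distinguish instances that fit in $n/3$ bins from instances that need more than $n/3+n^{1-\delta}$ bins. This holds even if the sizes are written in unary and lie between a quarter and a half of the capacity. Hence Bin Packing has an asymptotic fully NC approximation scheme if and only if P = NC. We also locate the threshold. Additive error $n/\log^c n$ is attainable in NC for every constant $c$, while error $n/(\log n)^{\omega(1)}$ is not, unless all of P can be decided in space $L^\delta$ on inputs of length $L$, for every $\delta>0$.

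## 1 Introduction

Bin Packing is one of the oldest subjects of the theory of approximation algorithms. It asks for the least number OPT of bins of a given capacity that can hold $n$ given items. Sequentially, it can be approximated extremely well. Fernandez de la Vega and Lueker [5] obtained asymptotic ratio $1+\epsilon$, Karmarkar and Karp [14] obtained additive error $O(\log^2\mathrm{OPT})$, and Hoberg and Rothvoss [9] reduced the error to $O(\log\mathrm{OPT})$. The last two algorithms round a nearly exact solution of the *configuration program*, a positive linear program in covering form. On the negative side, it was recently shown that every constant additive error is NP-hard to achieve [19], and so is error $o(\log^*\mathrm{OPT})$ [3].

Much less is known in parallel. Anderson, Mayr and Warmuth [1] proved that computing the First Fit Decreasing packing is P-complete, but they also attained its ratio $11/9$ in NC by a different algorithm. The scheme of [5] is easily run in parallel for fixed $\epsilon$. For explicitly given positive linear programs, Luby and Nisan [17] gave an NC approximation scheme whose time is polynomial in $1/\epsilon$, and Diakonikolas and Kornowski [2] have made this dependence nearly linear. A small additive error, however, calls for $\epsilon=n^{-\Omega(1)}$.

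Trevisan and Xhafa [22] proved that solving positive linear programs exactly is P-complete. They concluded that certain approximation guarantees cannot be reached in NC through linear programming, and they asked whether positive programs have a *fully* NC approximation scheme. Their conclusion concerns one technique. As the case of First Fit Decreasing shows, the hardness of an algorithm does not imply the hardness of its guarantee.

We prove that for Bin Packing the guarantee itself is hard. For every $\delta\in(0,1)$, approximating OPT within additive error $n^{1-\delta}$ is P-complete, even with at most three items per bin (Theorem 5). It follows that Bin Packing has no asymptotic fully NC approximation scheme unless P = NC, and the same is true of Bin Covering and Strip Packing. To our knowledge, no earlier result showed that a guarantee attainable for Bin Packing in polynomial time is P-hard. Under the stronger assumption that some problem in P needs polynomial space $L^{\Omega(1)}$, we show that $n/\mathrm{polylog}\,n$ is the best additive error attainable in NC (Theorem 8).

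The reduction has two steps. In Section 2 we turn a circuit into an exact cover system of polynomial size that either has a 0/1 solution or is inverse-polynomially far from having a fractional one. In Section 3 we write this system with item sizes. The programs obtained on the way have three nonzero entries per column, so the question of [22] has a negative answer for them unless P = NC. In Section 4 we observe that, with two nonzero entries per column, the optimum value does have a randomized fully NC scheme.

Several ingredients come from earlier work. Controlling errors along a computation by means of an encoding of its state is the idea behind the proof systems of Goldwasser, Kalai and Rothblum [8] and of Kalai, Raz and Rothblum [13]. Kalai, Raz and Regev [12] applied the latter to the approximation of linear programs over a fixed polyhedron. We need polynomial size and a 0/1 solution, and give a direct proof that uses none of these theorems. Its variables are local distributions in the style of Sherali and Adams [21], and its backtracking walk resembles the noisy search of Feige, Raghavan, Peleg and Upfal [4]. The cyclic gadget and the digit encoding of Section 3 adapt classical NP-completeness constructions [7].

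### Preliminaries

An instance of Bin Packing consists of an integer capacity $B$ and $n$ integer sizes in $\{1,\dots,B\}$. We write $L$ for the length of an input. A *fully NC approximation scheme* (FNCAS) achieves relative error $\epsilon$ in time polynomial in $\log(L/\epsilon)$, with a number of processors polynomial in $L/\epsilon$. An *asymptotic* FNCAS is also allowed an additive error polynomial in $1/\epsilon$.

We reduce from the Circuit Value Problem (CVP), which is P-complete [16]. A circuit has gates $g_1,\dots,g_s$, each of which is a constant, or the `NOT` of an earlier gate, or the `OR` of two earlier gates. It *accepts* if $g_s$ evaluates to 1. By padding, we assume $s=2^d$ with $d\ge1$. We call the task of distinguishing two classes of instances P-complete if it can be done in polynomial time and CVP reduces to it in logarithmic space. Vectors are in boldface, and $\mathbf 1$ is the all-ones vector.

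## 2 The P-completeness of Approximate Fractional Exact Cover

The program of [22] describes the gates one at a time. The errors at the two inputs of a gate can add up at its output, so an exponentially small violation may suffice to change the result. We will instead keep a short fingerprint of all the gates computed so far. A wrong gate will almost always make the fingerprint wrong, and so the errors of two inputs will almost never be counted twice.

We compute in the field $F$ with 17 elements. Take the complete binary tree of depth $d$ with leaves $1,\dots,s$. Its root is $o$, and the children of an internal node $v$ are $v0$ and $v1$. A node is *active at step* $\tau$ if it is internal and its depth has the parity of $\tau$. A *coin* is a pair $(a,a')\in F^2$. A *seed* $\sigma$ is a sequence of at most $\ell=3d$ coins, and it is *full* if it has exactly $\ell$. We write $\sigma|\tau$ for its prefix of length $\tau$.

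Our *symbols* are $g_1,\dots,g_s$ and $X^k_\sigma(v)$, for $0\le k\le s$, all seeds $\sigma$ and all nodes $v$. They take values in $F$, subject to the following rules.

- **(R1)** For each $k$, the symbol $g_k$ and the symbols of its inputs lie in $\{0,1\}$ and agree with the truth table of the gate.
- **(R2)** $X^k_\emptyset(v)=g_v$ if $v$ is a leaf and $v\le k$. Otherwise $X^k_\emptyset(v)=0$.
- **(R3)** If $\sigma'$ is $\sigma$ followed by the coin $(a,a')$, then
$$
X^k_{\sigma'}(v)=\begin{cases}X^k_\sigma(v)+aX^k_\sigma(v0)+a'X^k_\sigma(v1)&\text{if $v$ is active at step }|\sigma'|,\\ X^k_\sigma(v)&\text{otherwise.}\end{cases}
$$

These rules determine a unique value for each symbol, its *true value*. Let $c_\sigma(k)$ be the value that the updates (R3) produce at the root when leaf $k$ starts at 1 and all other nodes start at 0. By linearity, the true values also satisfy

- **(R4)** $X^0_\sigma(o)=0$, and $X^k_\sigma(o)=X^{k-1}_\sigma(o)+c_\sigma(k)\,g_k$ for $k\ge1$.

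The last rule is satisfied by the true values exactly when the circuit accepts:

- **(R5)** $g_s=1$.

For a full seed $\sigma$, the *fingerprint* of the first $k$ gates is the set of symbols
$$\Phi^k_\sigma=\{X^k_{\sigma|\tau}(o):0\le\tau\le\ell\}.$$
Let $\mathcal N(v)$ be the set of at most ten nodes within distance two of $v$. A *view* is any subset of a set of one of the following two forms, where $\sigma$ is full and $1\le i\le k\le s$:

1. $\Phi^{k-1}_\sigma\cup\Phi^k_\sigma$, together with $g_k$ and the symbols of its inputs;
2. $\{g_i\}\cup\Phi^k_\sigma\cup\{X^k_{\sigma|\tau}(u):0\le\tau\le\ell,\ u\in\mathcal N(v_\tau)\}$, where $v_0=i$ and each $v_{\tau+1}$ is equal or adjacent to $v_\tau$.

An assignment to a view $V$ is *admissible* if it satisfies every instance of (R1)–(R5) whose symbols all belong to $V$. Let $\mathrm{Ad}(V)$ be the set of these assignments. A restriction of an admissible assignment is admissible. We introduce a variable $x_\alpha\ge0$ for each admissible assignment $\alpha$ to each view, and impose

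$$
\begin{array}{ll}
\displaystyle\sum_{\alpha\in\mathrm{Ad}(V)}x_\alpha=1&\forall\text{ views }V\\[3ex]
\displaystyle\sum_{\beta\in\mathrm{Ad}(W),\ \beta\supseteq\alpha}x_\beta+\sum_{\alpha'\in\mathrm{Ad}(V),\ \alpha'\ne\alpha}x_{\alpha'}=1&\forall\text{ views }V\subsetneq W,\ \forall\alpha\in\mathrm{Ad}(V).
\end{array}
\tag{LP1}
$$

The second sum stands for $1-x_\alpha$, and removes a negative coefficient as the complementary variables of [22] do. Thus (LP1) has the form $A\mathbf x=\mathbf 1$, where $A$ is a 0/1 matrix with, say, $m$ rows and $N$ columns. Let $M$ be the number of views.

**Fact 1** *The system (LP1) can be constructed in logarithmic space. If the circuit accepts, the system has a 0/1 solution with exactly $M$ ones.*

Indeed, a seed and a walk each take $O(\log s)$ bits to describe, and a view has $O(\log s)$ symbols. So a view and an assignment to it have a description of $O(\log s)$ bits. We can enumerate these descriptions, compare the views that they describe, and discard repetitions. To compute $c_\sigma(k)$ it suffices to store the values on the path from leaf $k$ to the root, since all others remain zero. For the second statement, set $x_\alpha=1$ exactly when $\alpha$ gives every symbol in its domain the true value.

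Now fix any $\mathbf x\ge0$ and let $\zeta=\|A\mathbf x-\mathbf 1\|_1$. For a property $\mathcal E$ of assignments to $V$, let $x_V[\mathcal E]$ be the sum of $x_\alpha$ over the $\alpha\in\mathrm{Ad}(V)$ with that property. Subtracting two equations of (LP1) gives the following.

**Fact 2** *For views $V\subseteq W$ and $\alpha\in\mathrm{Ad}(V)$,*
$$\Big|x_\alpha-\sum_{\beta\in\mathrm{Ad}(W),\ \beta\supseteq\alpha}x_\beta\Big|\le\zeta .$$
*Consequently $|x_V[\mathcal E]-x_W[\mathcal E]|\le N\zeta$ for every property $\mathcal E$ of assignments to $V$.*

We omit the subscript when the view consists of the symbols mentioned in $\mathcal E$. The *error* of a symbol is its assigned value minus its true value. A set of symbols is *right* if all its errors vanish, and *wrong* otherwise. Put
$$p_i=x[g_i\text{ wrong}],\qquad E_k=\operatorname{avg}_\sigma x[\Phi^k_\sigma\text{ wrong}],$$
where the average is over full seeds. The exponents in the terms $s^{O(1)}$ below are absolute constants.

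**Lemma 1** *For $1\le i\le k\le s$,*
$$\operatorname{avg}_\sigma x[g_i\text{ wrong},\ \Phi^k_\sigma\text{ right}]\le p_i/s+s^{O(1)}\zeta .$$

*Proof:* We follow a wrong symbol through the tree with a token. For each seed $\sigma$ we define a set $\mathcal L_\sigma$ of *records* $(\alpha,v,b)$. Here $v\ne o$ is the position of the token and $b$ is a counter. The assignment $\alpha$ is admissible, its domain includes $X^k_\sigma(u)$ for all $u\in\mathcal N(v)$, and it makes $X^k_\sigma(v)$ wrong.

The set $\mathcal L_\emptyset$ consists of the records $(\alpha,i,0)$ in which $\alpha$ is an admissible assignment to $\{g_i\}\cup\{X^k_\emptyset(u):u\in\mathcal N(i)\}$ with $g_i$ wrong. By (R2), $X^k_\emptyset(i)$ is then wrong.

Let $(\alpha,v,b)\in\mathcal L_\sigma$, and let $\sigma'$ be $\sigma$ followed by a coin $(a,a')$. Write $e(u)$ for the error of $X^k_\sigma(u)$ under $\alpha$. We choose the next position $v'$, and call the coin *good* or *bad*, as follows.

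- Suppose the parent $u$ of $v$ is active at step $|\sigma'|$. If $e(u)+ae(u0)+a'e(u1)\ne0$, the coin is good and $v'=u$. Otherwise it is bad and $v'=v$.
- Suppose the parent is not active, so that $v$ is a leaf or is active. If $v$ is a leaf, or if $e(v)+ae(v0)+a'e(v1)\ne0$, the coin is good and $v'=v$. Otherwise it is bad. Then some child of $v$ has nonzero error, and $v'$ is the first such child.

Since $e(v)\ne0$, in each case at most a $1/17$ fraction of the coins is bad.

Extend $\alpha$ in all admissible ways to the symbols $X^k_{\sigma'}(u)$, $u\in\mathcal N(v')$. Every such extension $\alpha'$ makes $X^k_{\sigma'}(v')$ wrong. To see this, note that all symbols of the instance of (R3) defining $X^k_{\sigma'}(v')$ lie in the domain of $\alpha'$, so the errors satisfy that rule. After a good coin the resulting error is nonzero by definition. After a bad coin $v'$ is inactive, and keeps its nonzero error.

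If $v'\ne o$, we put $(\alpha',v',b')$ in $\mathcal L_{\sigma'}$, where $b'=b+1$ for a bad coin and $b'=b$ for a good one. All the domains that occur are views of the second form. Each record has at most $17^{10}$ successors for a given coin, so $|\mathcal L_\sigma|=s^{O(1)}$.

We first show that the records surviving to the end have little weight. Define the *height* of a record in $\mathcal L_\sigma$ to be the depth of $v$ if the parent of $v$ is active at step $|\sigma|+1$, and the depth of $v$ plus one otherwise. In both cases above, a good coin lowers the height by one and a bad coin raises it by one. The height starts at no more than $d+1$, and is at least 1 while $v\ne o$. For a full seed, every record therefore satisfies $d+1-(3d-b)+b\ge1$, that is, $b\ge d$. Let
$$Z_\tau=\operatorname{avg}_{|\sigma|=\tau}\sum_{(\alpha,v,b)\in\mathcal L_\sigma}17^b\,x_\alpha .$$
The average of $17^{b'-b}$ over the coins is at most 2. Hence Fact 2 gives $Z_0\le p_i+N\zeta$ and $Z_{\tau+1}\le2Z_\tau+s^{O(1)}\zeta$. Since $2^\ell=8^d=s^3$, we obtain
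$$
\operatorname{avg}_{|\sigma|=\ell}\sum_{(\alpha,v,b)\in\mathcal L_\sigma}x_\alpha\ \le\ 17^{-d}Z_\ell\ \le\ (8/17)^dp_i+s^{O(1)}\zeta\ \le\ p_i/s+s^{O(1)}\zeta. \tag{1}
$$

Next fix a full seed $\sigma$, and let $\theta$ give the symbols of $\Phi^k_\sigma$ their true values. Interpret $x_{\alpha\cup\theta}$ as 0 if $\alpha$ and $\theta$ conflict or their union is inadmissible. Put
$$S_\tau=\sum_{(\alpha,v,b)\in\mathcal L_{\sigma|\tau}}x_{\alpha\cup\theta}.$$
By Fact 2, $x[g_i\text{ wrong},\ \Phi^k_\sigma\text{ right}]\le S_0+N\zeta$. Also $x_{\alpha\cup\theta}\le\sum_{\alpha'}x_{\alpha'\cup\theta}+\zeta$, where $\alpha'$ ranges over the extensions of $\alpha$ constructed above. If the token moves to the root, then every such $\alpha'$ makes a symbol of $\Phi^k_\sigma$ wrong, and so $x_{\alpha'\cup\theta}=0$. Thus $S_\tau\le S_{\tau+1}+s^{O(1)}\zeta$. Finally, $x_{\alpha\cup\theta}\le x_\alpha+\zeta$. Altogether,
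$$x[g_i\text{ wrong},\ \Phi^k_\sigma\text{ right}]\le\sum_{(\alpha,v,b)\in\mathcal L_\sigma}x_\alpha+s^{O(1)}\zeta ,$$
and the lemma follows from (1). □

**Remark 2** *Hashing once per level of the tree would require a field of polynomial size, hence seeds of $\Theta(\log^2s)$ bits and a system of quasipolynomial size. The updates (R3) are invertible, so an unlucky coin only delays the token. This is why a fixed field suffices.*

**Theorem 3** *There is an integer constant $c$ such that, if the circuit rejects, every $\mathbf x\ge0$ satisfies $\|A\mathbf x-\mathbf 1\|_1\ge s^{-c}$.*

*Proof:* Let $i\le k$, and split the event that $g_i$ is wrong according to whether $\Phi^k_\sigma$ is right. Fact 2 and Lemma 1 give $p_i\le E_k+p_i/s+s^{O(1)}\zeta$. As $s\ge2$,
$$p_i\le2E_k+s^{O(1)}\zeta. \tag{2}$$

Consider an admissible assignment to the whole set of the first form. If $\Phi^{k-1}_\sigma$ and the inputs of gate $k$ are right, then $g_k$ is right by (R1), and $\Phi^k_\sigma$ is right by (R4). By Fact 2,
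$$E_k\le E_{k-1}+\sum_{g_i\text{ input of }g_k}\operatorname{avg}_\sigma x[g_i\text{ wrong},\ \Phi^{k-1}_\sigma\text{ right}]+s^{O(1)}\zeta .$$
There are at most two inputs, so Lemma 1 and (2) yield
$$E_k\le(1+4/s)E_{k-1}+s^{O(1)}\zeta .$$
We have $E_0=0$ by (R4), and $(1+4/s)^s\le e^4$. Therefore $E_s\le s^{O(1)}\zeta$, and $p_s\le s^{O(1)}\zeta$ by (2).

If the circuit rejects, (R5) makes every admissible assignment to $\{g_s\}$ wrong. Then $p_s\ge1-\zeta$, and so $\zeta\ge s^{-O(1)}$. □

## 3 The P-completeness of Near-Optimal Bin Packing

Index the columns of $A$ by $i\in\{1,\dots,N\}$ and its rows by $j\in\{0,\dots,m-1\}$. Row indices are added modulo $m$. Let $r_j$ be the number of ones in row $j$. In any 0/1 solution with $M$ ones, the number of columns with $A_{ji}=a$ and $x_i=t$ is $\mu(j,a,t)$, where
$$\mu(j,1,1)=1,\quad \mu(j,1,0)=r_j-1,\quad \mu(j,0,1)=M-1,\quad \mu(j,0,0)=N-r_j-M+1 .$$
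We may assume that these numbers are nonnegative. If one is negative, the circuit rejects, and we replace the system by $x_1=1$, $x_2=1$, $x_1+x_2=1$ with $M=1$. This system has nonnegative counts and satisfies the conclusion of Theorem 3.

We create three classes of items. Each item has an offset $\kappa$ and a label $(z_2,z_1,z_0)$.

| Item | Copies | Offset | Label |
|---|---|---|---|
| $U(i,j)$ | $1$ | $1$ | $(i,\ 0,\ j)$ |
| $Y(i,j)$ | $1$ | $2$ | $(-i,\ -2j-A_{ji},\ 0)$ |
| $G(j,a,t)$ | $\mu(j,a,t)$ | $-3$ | $(0,\ 2j+a,\ -((j+t)\bmod m))$ |

Let $D=N+2m$. The capacity is $B=300D^3$, and the size of an item is
$$100D^3+4D^3\kappa+(z_2D^2+z_1D+z_0).$$
The term in parentheses has absolute value at most $D^3$. All sizes thus lie in $[87D^3,109D^3]$, strictly between $B/4$ and $B/2$.

Each class has $T=mN$ items, so the offsets sum to zero. The labels also sum to zero. This is clear in the first coordinate. In the second, row $j$ contributes $2jN+r_j$ through the class $G$ and the opposite through the class $Y$. In the third, the class $G$ contributes $-\sum_j\big((N-M)j+M((j+1)\bmod m)\big)=-N\sum_jj$, which cancels the class $U$.

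Let $I_K$ consist of $K$ copies of this list. It has $n=3KT$ items of total size exactly $KTB$, whether or not the circuit accepts. We call a set of items *tight* if its total size is exactly $B$.

**Fact 3** *The tight sets are precisely the triples of the form*
$$\{Y(i,j),\ U(i,j+t),\ G(j,A_{ji},t)\},\qquad t\in\{0,1\}. \tag{3}$$

Indeed, a tight set has three items. Their terms in parentheses add up to at most $3D^3$ in absolute value, so their offsets must sum to zero. This forces one item from each class. Each coordinate of the sum of the three labels is then smaller than $D$ in absolute value. The set is therefore tight exactly when the labels sum to zero, which gives (3).

Use a variable $z(i,j,t)$ for the triple (3). Packing tight sets fractionally into $I_1$ is the positive program

$$
\begin{array}{lll}
\max&\sum_{i,j,t}z(i,j,t)\\
\text{subject to}\\
&z(i,j,0)+z(i,j,1)\le1&\forall i,j\\
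&z(i,j,0)+z(i,j-1,1)\le1&\forall i,j\\
&\sum_{i:A_{ji}=a}z(i,j,t)\le\mu(j,a,t)&\forall j,a,t\\
&z(i,j,t)\ge0&\forall i,j,t.
\end{array}
\tag{LP2}
$$

Put $Q=6ms^cBT$, which is polynomial in $s$.

**Lemma 4** *Let $K\ge1$. If the circuit accepts, then $I_K$ can be partitioned into $KT$ tight sets, and (LP2) has optimum $T$. If the circuit rejects, then (LP2) has optimum at most $T-1/(3ms^c)$, and $I_K$ needs at least $(1+1/Q)KT$ bins.*

*Proof:* Suppose the circuit accepts, and let $\mathbf x$ be the solution of Fact 1. For each $i$ and $j$, take the triple (3) with $t=x_i$. This uses every item of $I_1$ exactly once. The first family of constraints shows that (LP2) cannot have value above $T$.

Suppose the circuit rejects, and let $\mathbf z$ be feasible for (LP2) with value $T-u$. Every variable occurs once in each of the three families of constraints, and the right-hand sides of each family sum to $T$. Hence the slacks of each family sum to $u$.

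Let $\eta(i,j)$ and $\eta'(i,j)$ be the slacks in the first two families. Then
$$z(i,j,1)-z(i,j-1,1)=\eta'(i,j)-\eta(i,j).$$
Setting $x_i=z(i,0,1)$, we get $\sum_i|z(i,j,1)-x_i|\le2u$ for every $j$. The constraint $(j,1,1)$ of the third family has right-hand side 1 and slack at most $u$. Therefore $|(A\mathbf x)_j-1|\le3u$ for every $j$, and Theorem 3 gives $u\ge1/(3ms^c)$.

Now let $I_K$ be packed into $KT+h$ bins. The total free space is $hB$. Since sizes are integers, at most $hB$ bins are not tight. Count the tight bins of each type (3) and divide by $K$. This gives a solution of (LP2) of value at least $T-hB/K$. Thus $h\ge K/(3ms^cB)\ge KT/Q$. □

**Theorem 5** *For every $\delta\in(0,1)$, it is P-complete to distinguish instances of Bin Packing with $\mathrm{OPT}=n/3$ from instances with $\mathrm{OPT}>n/3+n^{1-\delta}$. This remains true if $B\le n^\delta$ and all sizes lie strictly between $B/4$ and $B/2$.*

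*Proof:* Take $K=(3Q)^{\lceil1/\delta\rceil}$. Then $I_K$ can be written in logarithmic space, and $n^\delta>3Q>B$. By Lemma 4, the optimum is $KT=n/3$ if the circuit accepts. Otherwise it exceeds $n/3$ by at least $n/(3Q)>n^{1-\delta}$. Conversely, the algorithm of [14] separates the two cases in polynomial time for large $n$, and bounded $n$ is handled by exhaustive search. □

**Corollary 6** *The following statements are equivalent:*

*(a) P = NC;*

*(b) for some $\delta\in(0,1)$, an NC algorithm packs every instance into $\mathrm{OPT}+O(n^{1-\delta})$ bins;*

*(c) Bin Packing has an asymptotic FNCAS.*

*Proof:* Karmarkar and Karp [14] give an asymptotic scheme that runs in polynomial time when $1/\epsilon$ is written in unary. Under (a), all bits of its output can be computed in NC, which gives (c). If a scheme as in (c) has additive term $O(\epsilon^{-r})$ with $r\ge1$, then $\epsilon=n^{-1/(r+1)}$ gives (b). Finally, (b) implies (a) by Theorem 5 applied with $\delta/2$. □

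The same instances serve for other problems. Bin Covering asks for the largest number of disjoint sets of items, each of total size at least $B$. Strip Packing asks for the least height in which rectangles of height at most 1 fit, without rotation, into a strip of given width. Both have asymptotic fully polynomial schemes [11, 15]. The configuration program of Bin Packing covers the items fractionally by multisets that fit in one bin.

**Corollary 7** *Suppose P ≠ NC. Then, for every $\delta\in(0,1)$, neither Bin Covering nor Strip Packing can be approximated in NC within additive error $n^{1-\delta}$, and neither has an asymptotic FNCAS. Moreover, there is no FNCAS for the value of the configuration program, nor for packing programs whose matrix is 0/1 with three ones per column.*

*Proof:* If $I_K$ covers $KT-h$ bins, their total excess is at most $hB$, so at least $KT-2hB$ of them are tight. For a rejecting circuit, Lemma 4 gives $h\ge K/(6ms^cB)=KT/Q$. For an accepting circuit $KT$ bins can be covered.

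For Strip Packing, turn each item into a rectangle of height 1 and use a strip of width $B$. Cut a packing of height $H$ by horizontal lines in general position, one unit apart. Every rectangle meets exactly one line, so the items fit in at most $H+1$ bins. Thus the optimal height is within 1 of OPT. For both problems we conclude as in Theorem 5 and Corollary 6.

A rational solution of the configuration program of $I_1$ with value $w$ gives, after clearing denominators, a packing of some $I_K$ into $Kw$ bins. So the value of this program is $T$ for an accepting circuit and at least $(1+1/Q)T$ for a rejecting one. The last statement follows from the gap for (LP2) in Lemma 4. □

## 4 The Limits of Parallel Approximation

The relative gap in Lemma 4 does not depend on $K$. Taking $K$ superpolynomial lets us meet the error of the natural parallel algorithm. That algorithm combines the grouping of [5] with the method of [20], and we include it for completeness.

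**Theorem 8** *(a) For every constant $r$, an NC algorithm packs every instance into at most $\mathrm{OPT}+n/\log^rn$ bins.*

*(b) Let $f(n)$ grow faster than every power of $\log n$. If OPT can be estimated within additive error $n/f(n)$ in NC, or even in polylogarithmic space, then $\mathrm P\subseteq\mathrm{DSPACE}(L^\delta)$ for every $\delta>0$.*

*Proof:* (a) We may assume that $n$ is large. Let $q=\lceil\log^{r+1}n\rceil$ and $h=\lfloor n/(q+1)\rfloor$. Sort the items and give each of the largest $n-qh$ its own bin. Their number is between $h$ and $h+q$. Divide the rest into $q$ consecutive groups of $h$ items, and round each size up to the largest in its group.

Each rounded item is no larger than the original item $h$ places before it, so the rounded items fit in OPT bins. After splitting crowded bins, they fit in $\mathrm{OPT}'\le\mathrm{OPT}+n/q$ bins with at most $q$ items each.

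Call $\mathbf a\in\mathbb N^q$ a *pattern* if $\sum_ia_i\le q$ and one bin can hold $a_i$ items of the $i$-th rounded size, for all $i$ together. Let $w$ be the largest possible minimum coordinate of a convex combination of patterns. The packing just described shows that $w\ge h/\mathrm{OPT}'$. The patterns with a single item show that $w\ge1/q$.

Consider the game in which one player picks $i$, the other picks a pattern, and the payoff is $a_i/q\in[0,1]$. We use the following property of multiplicative weights [6]. If the first player runs it for $J=O(\gamma^{-2}\log q)$ rounds against responses that are optimal up to $\gamma$, then the average response guarantees the value of the game up to $O(\gamma)$. With $\gamma=\Theta(q^{-3})$ we get $J$ patterns whose average has minimum coordinate
$$\hat w\ge w-q^{-2}\ge(1-1/q)w .$$
To find a response, round the $q$ probabilities down to multiples of $\gamma$. Then compute by dynamic programming the least total size for each number of items and each total rounded probability. The whole process takes $q^{O(1)}$ bit operations, additions of sizes and comparisons of sizes, so it is in NC.

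Use each of the $J$ patterns $\lceil h/(J\hat w)\rceil$ times, and assign the items to places by prefix sums. The total number of bins is at most
$$h+q+J+\frac{\mathrm{OPT}'}{1-1/q}\le\mathrm{OPT}+O(n/q)+q^{O(1)}\le\mathrm{OPT}+n/\log^rn .$$

(b) Every NC computation can be simulated in polylogarithmic space. So suppose the estimate is computed in space $O(\log^rL)$, with $r\ge1$. Fix a rational $\beta>0$ and take $K=2^{\lceil s^\beta\rceil}$. Then $\log n=\Theta(s^\beta)$, so $f(n)>6Q$ for large $s$. By Lemma 4, the estimate for $I_K$ determines whether the circuit accepts.

We need not store $I_K$, because any of its bits can be recomputed in space $O(s^\beta)$. Thus CVP can be decided in space $O(s^{\beta r})$. Since $\beta$ is arbitrary and CVP is complete under logspace reductions, the claim follows. □

We finish by showing that the three entries per column in Corollary 7 cannot be reduced to two, as far as randomized algorithms are concerned. The proof uses the unary encoding and doubling of variables that are familiar for inequalities in two variables [10].

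**Proposition 9** *Consider packing programs with nonnegative rational data and at most two nonzero entries per column. Approximating their value within a factor $1+\epsilon$ reduces, within the resources of an FNCAS, to computing the size of one maximum bipartite matching. In particular, by [18], their value has a randomized FNCAS.*

*Proof:* After removing trivial cases and scaling, the dual program minimizes $\sum_{u=1}^my_u$ subject to $\mathbf y\ge0$ and constraints $ay_u+by_v\ge1$. A column with one entry is written with $v=u$ and $b=0$. Let $Z$ be the optimum, and let $\beta$ be the largest value of $1/\max(a,b)$ over the constraints. Then $Z\ge\beta$, and $\mathbf y=\beta\mathbf 1$ is feasible. Put $J=\lceil m/\epsilon\rceil$ and $h=\beta/J$.

Form a bipartite graph with vertices $(u,i)$, $0\le i\le2mJ$, on each side. For each constraint and each pair $i,j$ with $aih+bjh<1$, join each copy of $(u,i)$ to the opposite copy of $(v,j)$. Let $\nu$ be the size of a maximum matching, which equals the size of a minimum vertex cover.

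For any feasible $\mathbf y$, the vertices $(u,i)$ with $ih<y_u$ form a cover. Hence $\nu\le2mJ$, and $h\nu/2\le Z+mh\le(1+\epsilon)Z$.

Conversely, take a minimum cover. Let $l_u$ and $r_u$ be the least indices $i$ for which the left and the right copy of $(u,i)$, respectively, lie outside it. They exist because $\nu\le2mJ$. Vertices outside the cover are not adjacent, so every constraint satisfies $al_uh+br_vh\ge1$ and $ar_uh+bl_vh\ge1$. Therefore $y_u=h(l_u+r_u)/2$ is feasible, and $Z\le h\nu/2$. □

## 5 Conclusions

For Bin Packing, the accuracy that sequential algorithms obtain from linear programming is inherently sequential, unless P = NC. Polynomial time achieves logarithmic additive error, while error $n^{1-\delta}$ is already P-hard. Our reduction has a large polynomial overhead, so it does not identify the best exponent of $1/\epsilon$ in the parallel time of an asymptotic scheme with polynomially many processors. Its gap is also only inverse polynomial, and it says nothing about the hardness of the ratios for Set Cover and Max SAT discussed in [22].
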